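# Timely Best Arm Identification in Restless Networks: Mixing Is Paid for Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract**—A status updating system that relies on shared edge nodes must find the node with the smallest average age of information (AoI), while the congestion at every node follows an unknown restless Markov chain. Let $\Lambda_a$ be the optimality gap of node $a$, $\mu_a^{\min}$ its smallest stationary probability, and $\Psi_a$ its largest mean hitting time. Zhou, Tan and Zhang bounded the sample complexity by order $\sum_a(1/\mu_a^{\min}+\Psi_a)\Lambda_a^{-2}\log(1/\delta)$ as the error probability $\delta$ vanishes. We reduce the coefficient of $\log(1/\delta)$ to an absolute constant times
$$\sum_a\Big(\frac1{\Lambda_a^2}+\frac1{\mu_a^{\min}}\Big)+\max_a\frac{\Psi_a}{\Lambda_a^2},$$
and refine the maximum using the asymptotic variances $\sigma_a^2$. Our theorem is non-asymptotic, covers all irreducible chains, and requires no knowledge of mixing. We also prove lower bounds without a delay constraint. They identify the optimal coefficient as $\Theta(\sum_a\Lambda_a^{-2}+\max_a\sigma_a^2\Lambda_a^{-2})$ whenever the state space is fixed, the delays and the holding and stationary probabilities are bounded below, and this quantity dominates the hitting times.

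## I. Introduction

### A. Background and Motivations

Monitoring and control applications depend on fresh data, and AoI is the usual measure of freshness [2]. When updates are processed on shared edge nodes, the age depends on background traffic that the user does not control. Before committing to a node, the user has to compare the candidates by sending updates to them.

Zhou, Tan and Zhang [1] formulated this task as fixed-confidence best arm identification (BAI) in a restless multi-armed bandit (RMAB). Their algorithm follows one node at a time through a regeneration cycle. Their main theorem bounds its stopping time by
$$\mathbb E[\tau]=\mathcal O\Big(\sum_a\frac{1/\mu_a^{\min}+\Psi_a}{\Lambda_a^2}\log\frac1\delta\Big)\quad\text{as }\delta\to0. \tag{1}$$
The sum in [1] is written over suboptimal nodes. Since the best node is sampled as well, we include it in all comparisons.

That algorithm needs lower bounds on the stationary probabilities and on the pseudo spectral gaps, and the latter enter the hidden constant. The lower bounds in [1] limit how long a node may go unobserved, and they do not match (1).

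Bound (1) charges every node for its own slow mixing. Yet a restless node continues to mix while the others are being sampled. This leads to the following question.

**Key Question.** *Can a scheduler wait for all nodes to mix at the same time, without knowing how slowly they mix, and how many samples does it then need?*

### B. Contributions

- *Age-Optimal Best Arm Identification:* We interleave short random probes of all nodes and build confidence intervals that certify their own validity. No parametric model or mixing bound is used.
- *Upper Bound:* Theorem 1 replaces the sum of mixing costs in (1) by a maximum, and separates $1/\mu_a^{\min}$ from the gap. It holds for every $\delta$ with an absolute constant. With $K$ nodes, the maximum alone can save a factor of order $K$.
- *Lower Bound:* Theorem 2 shows, instance by instance, that both a sum and a maximum are necessary. It allows arbitrary adaptive schedules.
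- *Case Study:* We obtain matching bounds inside the exponential family of [1], and show that the improvement requires frequent switching between nodes.

## II. Related Work

We group earlier work into studies of AoI and studies of RMABs.

### A. Age of Information

Average AoI was introduced in [2]. Sun et al. [3] optimized waiting times under Markovian service, and index policies for age minimization are studied in [4]. *These works assume known dynamics.* The identification problem under unknown dynamics is due to [1], which is the closest work to ours.

### B. Restless Multi-Armed Bandit

The RMAB originates with Whittle [5], and Tekin and Liu [6] used regeneration cycles to learn in it. Moulos [7] studied BAI with rested Markov arms. Karthik, Reddy and Tan [8] considered restless arms whose matrices are known up to a permutation. Karthik et al. [9] found the exact asymptotic complexity of identifying the largest stationary mean in a one-parameter family, subject to a maximum delay. Their constant is a sup-inf problem over a state space exponential in $K$. Sethi et al. [10] obtained optimal nonparametric tests for one continuously observed chain. *However, these results do not give an explicit finite-confidence bound showing how the number of restless arms and their mixing times combine.* We give such a bound, although we do not determine an exact constant as [9] does.

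Several of our tools have precedents. Sampling at independent random times is classical [11]. Fully empirical intervals for Markov chains appear in [12], and exploration followed by verification appears in [13]. Lemma 2 is a variance-sensitive counterpart of [10, Prop. 4.3], in the spirit of [14]. Lemma 4 is a finite-time divergence analogue of the entrywise stability of stationary distributions [15].

## III. System Model

Logarithms are natural, and $[K]=\{1,\dots,K\}$. The symbols $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise. We write $\|\cdot\|$ for the supremum norm and its induced matrix norm.

For a probability law $\pi$ on pairs, $\pi(z)$ is its first marginal and $\pi[F]$ is the mean of $F$. We call $\pi$ *balanced* if its two marginals agree. We write $(\nu\otimes W)(z,z')=\nu(z)W(z,z')$.

### A. Restless Edge Node Model

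There are $K\ge2$ independent nodes. The congestion $X_{a,i}$ of node $a$ is a Markov chain on a set $\mathcal S$ of size $S\ge2$, with an arbitrary initial state $X_{a,0}$. Its transition matrix $P_a$ is unknown and irreducible, with stationary law $\mu_a$. Put $\mu_a^{\min}=\min_x\mu_a(x)$. Every chain moves at every update.

Sending update $i$ to node $a$ reveals the delay $f(X_{a,i})$. The function $f\ge0$ is known, and the time unit is chosen so that $\max f=1$. We take $f$ to be injective, since we read the state from the delay, as the regeneration step and the lower bound of [1] do. We do not assume an exponential family.

### B. Time-Average Age

Let $Q(x,y)=\frac12f(x)^2+f(x)f(y)$, and regard $f$ as a function of the first coordinate of a pair. Under zero waiting, the average AoI of node $a$ is [1]
$$\gamma_a=\gamma(\mu_a\otimes P_a),\qquad \gamma(\pi)=\pi[Q]/\pi[f].$$
This is a weighted average of $f(x)/2+f(y)$, so $0\le\gamma_a\le3/2$. The centered cost
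$$D_a(x,y)=Q(x,y)-\gamma_af(x)$$
has stationary mean zero and satisfies $\|D_a\|\le3/2$.

### C. Problem Formulation

We seek the node $a^*$ that minimizes $\gamma_a$. All sample complexity statements assume that it is unique. With $\bar Y_a=\sum_x\mu_a(x)f(x)$, define
$$\Delta_a=\Big|\gamma_a-\min_{a'\ne a}\gamma_{a'}\Big|,\qquad \Lambda_a=\bar Y_a\Delta_a\le\tfrac32 .$$
For $a\ne a^*$, $\Lambda_a$ is exactly the gap used in [1].

**Definition 1 (Mixing Parameters).** Let $W$ be a finite irreducible transition matrix with stationary law $\nu$, and let $(\nu\otimes W)[F]=0$. The Poisson equation
$$u(z)=\sum_{z'}W(z,z')\big(F(z,z')+u(z')\big)$$
has a solution, unique up to a constant. Put $M(z,z')=F(z,z')+u(z')-u(z)$ and
$$\sigma^2=(\nu\otimes W)[M^2],\qquad b=\max u-\min u,\qquad \Psi=\max_{z,y}\mathbb E_z[T_y],$$
where $T_y$ is the first time $t\ge1$ at which the chain is at $y$. For $(W,F)=(P_a,D_a)$, we write $\sigma_a^2,b_a,\Psi_a$.

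The function $M$ has mean zero under each row of $W$, and $\sigma^2$ is the asymptotic variance of $F$. Stationarity and optional stopping give, respectively,
$$\sigma^2=\mathbb E_\nu\big[F(Z_0,Z_1)^2+2F(Z_0,Z_1)u(Z_1)\big],\qquad \mathbb E_z\sum_{t<T_y}F(Z_t,Z_{t+1})=u(z)-u(y). \tag{2}$$
Centering $u$ in its range, we obtain
$$b\le\|F\|\Psi,\qquad \sigma^2\le\|F\|^2+\|F\|b. \tag{3}$$

## IV. Best Arm Identification

A policy consists of an adaptive, possibly randomized sampling rule, a stopping time $\tau$ that counts updates, and a decision rule. It is *$\delta$-PAC* if it outputs a suboptimal node with probability at most $\delta$ on every instance, and stops almost surely whenever the best node is unique. Let $\Pi(\delta)$ be the set of these policies. A node may remain unobserved for any length of time.

For an accuracy $\lambda\in(0,\infty]$, define the *sampling cost* and the *waiting cost* of node $a$ by
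$$A_a(\lambda)=\frac1{\lambda^2}+\frac1{\mu_a^{\min}},\qquad B_a(\lambda)=\frac{\sigma_a^2}{\lambda^2}+\frac{b_a}{\lambda}+\Psi_a .$$
Our complexity measure is
$$H=\sum_aA_a(\Lambda_a)+\max_aB_a(\Lambda_a). \tag{4}$$
Note that $A_a(\lambda)\ge1/\lambda$ and $H\ge KS$.

## V. Age-Optimal BAI Algorithm

The algorithm has three components: random probing, certified confidence intervals, and an allocation update.

### A. Random Probing Strategy

A *round* $(w,n,\alpha)$ has a probability vector $w$ on $[K]$, a length $n$, and an error level $\alpha\in(0,1)$. It consists of $n$ independently randomized steps. Each step takes one of two forms, with probability $1/2$ each.

- *Probe:* Draw $a\sim w$, send two consecutive updates to $a$, and record the two states.
- *Filler:* Send one update to node 1 and ignore its delay.

Probes use two updates because $Q$ depends on consecutive states. Fillers prevent the probes from locking onto a period of the chain.

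Fix a node with $w_a>0$, and let $(U_j,U_j')$ be its $j$th probe. For the analysis, imagine that the round continues forever. Then
$$(U_1,0),\ (U_1',1),\ (U_2,0),\ (U_2',1),\ \dots$$
is a Markov chain on $\mathcal Z=\mathcal S\times\{0,1\}$, called the *probe chain*. Its matrix $W$ moves from layer 0 to layer 1 according to $P_a$. It moves back according to a matrix $R$ which, by conditioning on the next step, satisfies
$$R=\tfrac{w_a}2P_a+\big(\tfrac12P_a+\tfrac{1-w_a}2P_a^2\big)R. \tag{5}$$
The matrix $R$ is a mixture of all positive powers of $P_a$, each with positive weight. Hence $W$ is irreducible, and its stationary law $\nu$ equals $\mu_a/2$ on each layer.

We extend a function on $\mathcal S^2$ to $\mathcal Z^2$ by applying it to moves from layer 0 to layer 1 and setting it to zero elsewhere. With this convention, $\gamma(\nu\otimes W)=\gamma_a$.

**Lemma 1.** *The mixing parameters of $(W,D_a)$ satisfy*
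$$\tilde\sigma^2\le w_a\sigma_a^2+3,\qquad \tilde b\le w_ab_a+5,\qquad \tilde\Psi\le w_a\Psi_a+10/\mu_a^{\min}.$$

*Proof:* See Appendix A. ∎

Each mixing parameter is multiplied by $w_a$, while a probe occurs once per $\Theta(1/w_a)$ updates. These two factors cancel, so the waiting cost of a node does not depend on its share of the updates.

### B. Certified Confidence Intervals

For a law $\pi$ on pairs and a transition matrix $W$, define the conditional Hellinger distance $h$ by
$$h^2(\pi,W)=\sum_{z,z'}\Big(\sqrt{\pi(z,z')}-\sqrt{\pi(z)W(z,z')}\Big)^2 .$$
The function $h^2$ is convex in $\pi$, because $(\sqrt s-\sqrt t)^2$ is jointly convex.

**Lemma 2.** *In the setting of Definition 1, let the two marginals of $\pi$ have total variation distance $\varepsilon$. Put $h=h(\pi,W)$ and $\rho=\max_z\pi(z)/\nu(z)\ge1$. Then*
$$|\pi[F]|\le(\|F\|+b)h^2+2\sigma h\sqrt\rho+b\varepsilon, \tag{6}$$
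$$\max_y|\pi(y)/\nu(y)-1|\le\Psi(h^2+\varepsilon)+2\sqrt{2\rho\Psi h^2}. \tag{7}$$

*Proof:* Write $s=\sqrt{\pi(z,z')}$ and $t=\sqrt{\pi(z)W(z,z')}$. Since $\sum t^2M=0$,
$$\pi[M]=\sum(s-t)^2M+2\sum(s-t)tM .$$
Cauchy–Schwarz gives $|\pi[M]|\le\|M\|h^2+2\sigma h\sqrt\rho$. Also $|\pi[F]-\pi[M]|\le b\varepsilon$, which proves (6).

For (7), take $F(z,z')=F(z)=\mathbf 1\{z=y\}/\nu(y)-1$. Since $\mathbb E_yT_y=1/\nu(y)$, the Poisson solution is $u(z)=-\mathbf 1\{z\ne y\}\mathbb E_zT_y$. Thus $b\le\Psi$, and $M=u(z')-Wu(z)$ has $\|M\|\le\Psi$. Moreover,
$$\sigma^2=\mathbb E_\nu[u^2-(u-F)^2]\le2\mathbb E_\nu[uF]=-2\mathbb E_\nu[u]\le2\Psi .$$
Substitute these bounds into the two inequalities above. ∎

In a round $(w,n,\alpha)$, set
$$L=\log(K/\alpha)+2S^2\log(2n),\qquad m=\lceil nw_a/4\rceil,\qquad k=2m-1,\qquad \eta=L/k .$$
The first $m$ probes of node $a$ give $k$ transitions of its probe chain. Let $\hat\pi$ be their empirical law. If all $\hat\pi(z)$ are positive, put $\hat W(z,z')=\hat\pi(z,z')/\hat\pi(z)$ and
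$$\mathcal C=\{\pi\text{ balanced and supported on moves between layers}:\ h^2(\pi,\hat W)\le2\eta\}.$$

Node $a$ is *certified* if it received at least $m$ probes, all $\hat\pi(z)$ are positive, and
$$\hat\pi(z)/2<\pi(z)<2\hat\pi(z)\quad\text{for all }\pi\in\mathcal C,\ z\in\mathcal Z .$$
The round then reports $\hat\mu_a(x)=2\hat\pi((x,0))$ and
$$\mathrm{LCB}_a=\min_{\pi\in\mathcal C}\gamma(\pi),\qquad \mathrm{UCB}_a=\max_{\pi\in\mathcal C}\gamma(\pi).$$
The set $\mathcal C$ is convex and has $2S^2$ variables. Certification therefore requires $4S$ convex programs, and the endpoints can be found by Dinkelbach's method [16].

**Proposition 1.** *Let $C_0=4\cdot10^5$. Conditionally on the history before a round, there is a good event of probability at least $1-2\alpha$ on which the following hold for every $a$ with $w_a>0$.*

1. *If $a$ is certified, then $\gamma_a\in[\mathrm{LCB}_a,\mathrm{UCB}_a]$ and $\frac12\le\hat\mu_a(x)/\mu_a(x)\le2$ for all $x$.*
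2. *If $n\ge C_0L\big(A_a(\lambda)/w_a+B_a(\lambda)\big)$, then $a$ is certified and both endpoints are within $\lambda/\bar Y_a$ of $\gamma_a$.*

*Proof:* See Appendix B. ∎

### C. Allocation Update

By Proposition 1, weights proportional to $A_a(\Lambda_a)$ would resolve all nodes in $\mathcal O(HL)$ steps. The algorithm learns these weights at an error level independent of $\delta$, and uses $\delta$ only for verification.

**Algorithm 1 (Interleaved Probing).** For epochs $r=1,2,\dots$, put $n=2^r$ and $\alpha=1/(32r)$, and perform the following steps.

1. *Calibration.* Run up to $r$ rounds $(w,n,\alpha)$, each with $w$ uniform on the nodes not yet certified in this epoch. When a node is first certified, store $\hat\mu_a^{\min}=\min_x\hat\mu_a(x)$ and $\hat Y_a=\sum_x\hat\mu_a(x)f(x)$. If any node remains after $r$ rounds, go to the next epoch.
2. *Allocation.* Set $e_a=1$ for all $a$. For $i=1,\dots,r$, run a round $(w,n,\alpha)$ with
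$$w_a\propto\hat A_a:=(\hat Y_ae_a)^{-2}+1/\hat\mu_a^{\min}. \tag{8}$$
If some node is not certified in this round, go to the next epoch. Otherwise let $\hat\gamma_a$ be the midpoint of its interval, and set
$$e_a=\max\Big\{\big|\hat\gamma_a-\min_{a'\ne a}\hat\gamma_{a'}\big|,\ 2^{-i}\Big\}.$$
3. *Verification.* Run a round $(w,rn,\delta2^{-r-3})$ with the weights (8). If all nodes are certified and some $a$ has $\mathrm{UCB}_a<\min_{a'\ne a}\mathrm{LCB}_{a'}$, stop and output $a$.

## VI. Upper Bound on the Sample Complexity

**Theorem 1 (Sample Complexity).** *For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-PAC. There is an absolute constant $C$ such that, on every instance with a unique best node,*
$$\mathbb E[\tau]\le C\,H\Big(\log\frac1\delta+S^2\log^2H\Big), \tag{9}$$
*where $H$ is given by (4). Moreover,*
$$H\le C\Big(\sum_a\Big(\frac1{\Lambda_a^2}+\frac1{\mu_a^{\min}}\Big)+\max_a\frac{\Psi_a}{\Lambda_a^2}\Big). \tag{10}$$

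*Proof:* See Appendix C. ∎

Since $\Lambda_a\le3/2$, the right side of (10) is never more than a constant times the coefficient in (1). Suppose, for example, that all nodes have comparable parameters $\Lambda,\mu^{\min},\Psi$. The coefficient then falls from
$$\frac{K(1/\mu^{\min}+\Psi)}{\Lambda^2}\qquad\text{to}\qquad\frac{K+\Psi}{\Lambda^2}+\frac K{\mu^{\min}} .$$
The measure $H$ can be smaller still, because slow modes that do not affect the age do not contribute to $\sigma_a^2$ or $b_a$.

**Remark 1 (Optimal Waiting).** Waiting strategies are left open in [1]. Suppose that the source may wait $\xi(x)\in[0,1]$ after a delivery in state $x$, with the chains still indexed by updates. The age becomes [3]
$$\gamma^\xi(\pi)=\frac{\pi\big[\frac12(f+\xi)(x)^2+(f+\xi)(x)f(y)\big]}{\pi[f+\xi]} .$$
Replace $\gamma$ by $\min_\xi\gamma^\xi$ in the objective, the gaps and the algorithm. Theorem 1 then holds with $\sigma_a^2$ and $b_a$ replaced by $\Psi_a$.

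Indeed, the centered cost of every rule $\xi$ has norm at most 4, so its $\sigma^2$ and $b$ are $\mathcal O(\Psi_a)$ by (3). The good event in Appendix B does not involve the cost, and waiting only increases the denominator. Thus Appendices A and B give Proposition 1, with a larger $C_0$, for all $\xi$ simultaneously and hence for the minimum. Appendix C is unchanged.

## VII. Lower Bound

We first give bounds for individual instances and then examine the parametric model of [1]. Throughout, $\delta\le0.1$, and $N_a$ is the number of updates sent to node $a$. If update $i$ is sent to $a$, let $x_i$ be the state last seen there and $d_i$ the number of updates since then. For the first observation, use $X_{a,0}$ and time 0.

### A. Information-Theoretic Lower Bound

We begin with the standard change of measure [17].

**Lemma 3.** *Suppose that replacing $P_a$ by an irreducible $P'$ makes $a^*$ suboptimal. For a policy that is $\delta$-PAC on both instances, each of*
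$$\mathbb E\sum_{i\le\tau\text{ sent to }a}\mathrm{KL}\big(P_a^{d_i}(x_i,\cdot)\,\|\,P'^{\,d_i}(x_i,\cdot)\big), \tag{11}$$
$$\mathbb E\sum_{i=0}^{\tau-1}\mathrm{KL}\big(P_a(X_{a,i},\cdot)\,\|\,P'(X_{a,i},\cdot)\big) \tag{12}$$
*is at least $\frac12\log(1/\delta)$.*

*Proof:* Replace $\tau$ by $\min(\tau,n)$. By the chain rule, (11) is then the divergence between the laws of the observed histories. Likewise, (12) is the divergence when the whole path of node $a$ up to that time is also revealed. Apply data processing to the event that $a^*$ is output by time $n$, and let $n\to\infty$. Both quantities are at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta$. ∎

Without a delay constraint, the $d_i$ in (11) are unbounded. We need a perturbation that changes the age but remains hard to detect after any delay. Changing the speed at which one state is left has this property.

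**Lemma 4.** *Let $P$ be stochastic on $\mathcal S$ with all diagonal entries at least $\ell>0$. Fix a state $s$, let $E_s$ be the diagonal projection onto $s$, and put*
$$P_z=P+zE_s(P-I).$$
*There are $\varepsilon_0\in(0,\ell/4]$ and $C$, depending only on $S$ and $\ell$, such that for all real $|\varepsilon|\le\varepsilon_0$, all $x$, and all $d\ge1$,*
$$\int_1^2\mathrm{KL}\big(P^d(x,\cdot)\,\|\,P_{v\varepsilon}^d(x,\cdot)\big)\,dv\le C\varepsilon^2 .$$

*Proof:* See Appendix D. ∎

Call an instance *$\ell$-regular* if $\min f>0$ and $P_a(x,x)\ge\ell$, $\mu_a(x)\ge\ell$ for all $a,x$. Such chains may be nonreversible and may have several arbitrarily slow time scales.

**Theorem 2 (Lower Bound).** *Every policy in $\Pi(\delta)$ satisfies the following.*

1. *On any instance, if node $a$ has $\sigma_a^2/\Lambda_a^2\ge10^4\big(\Psi_a+(b_a+2)/\Lambda_a\big)$, then*
$$\mathbb E[\tau]\ge\frac{\sigma_a^2}{10\Lambda_a^2}\log\frac1\delta .$$
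2. *On any $\ell$-regular instance, every $a\ne a^*$ has*
$$\mathbb E[N_a]\ge\frac c{\Lambda_a^2}\log\frac1\delta,$$
*where $c>0$ depends only on $S$, $f$ and $\ell$.*

*Proof:* See Appendix E. ∎

The first part bounds elapsed time, which all nodes share, so it yields a maximum. The second bounds the updates of each node, so it yields a sum.

**Corollary 1.** *Let*
$$H_0=\sum_a\frac1{\Lambda_a^2}+\max_a\frac{\sigma_a^2}{\Lambda_a^2}.$$
*On every $\ell$-regular instance with $H_0\ge C\max_a\Psi_a$, and for $\log(1/\delta)\ge\log^2H_0$,*
$$\inf_{\Pi(\delta)}\mathbb E[\tau]=\Theta\big(H_0\log(1/\delta)\big).$$
*All constants, including $C$, depend only on $S$, $f$ and $\ell$.*

*Proof:* Sort the values of the Poisson solution $u$ of node $a$. Two consecutive values differ by at least $b_a/S$, and they split $\mathcal S$ into two parts. A round trip between fixed states in different parts has mean length at most $2\Psi_a$. By the renewal theorem, a stationary transition crosses between the parts with probability at least $1/(2\Psi_a)$.

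The increment $u(y)-u(x)=M-D_a$ has mean square at most $2\sigma_a^2+9/2$. Hence $b_a^2\le S^2\Psi_a(4\sigma_a^2+9)$, and
$$b_a/\Lambda_a\le10^{-5}(4\sigma_a^2+9)/\Lambda_a^2+10^5S^2\Psi_a. \tag{13}$$
Together with $1/\mu_a^{\min}\le1/\ell$ and $\Lambda_a\le3/2$, this gives $H=\mathcal O(H_0+\max_a\Psi_a)$. Theorem 1 proves the upper bound.

For the lower bound, $\Lambda_{a^*}$ is at least $\min f$ times the gap of a second-best node. Summing Theorem 2(2) therefore gives $\mathbb E[\tau]=\Omega(\sum_a\Lambda_a^{-2}\log(1/\delta))$. For each $a$, either Theorem 2(1) applies or (13) gives $\sigma_a^2/\Lambda_a^2=\mathcal O(\Psi_a+\Lambda_a^{-2})$. Thus
$$H_0=\mathcal O\big(\mathbb E[\tau]/\log(1/\delta)+\max_a\Psi_a\big).$$
The last term is absorbed when $C$ is large enough. ∎

### B. Case Study

The alternatives in Theorem 2 need not lie in a given exponential family. We now show that knowing the family does not in general remove either term.

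Take $\mathcal S=\{0,1\}$, $f(0)=1/2$ and $f(1)=1$. Let the base matrix $P$ flip either state with probability $p$, and put $\chi=p/(1-p)$. The family in [1] consists of the stochastic matrices
$$P_\theta(x,y)=P(x,y)e^{\theta f(y)}\frac{g(y)}{\varrho\,g(x)},\qquad g>0,\ \varrho>0 .$$
Let $P^{[v]}$ leave state 0 with probability $p_+=\chi e^v/(1+\chi e^v)$ and leave state 1 with probability $p_-=\chi e^{-v}/(1+\chi e^{-v})$.

This matrix belongs to the family. To see this, choose $\theta$ and $\varrho$ to match its diagonal, and $g$ to match its $(0,1)$ entry. The last entry then agrees, because in both matrices the off-diagonal product divided by the diagonal product is $\chi^2$.

Let $N_{\rm run}$ be the number of maximal runs of updates sent to a single node.

**Proposition 2.** *There are absolute constants $p_0,c>0$ with the following property. Let $0<p\le p_0$ and $P_a=P^{[v_a]}$ with $|v_a|\le1$. Any policy that is $\delta$-PAC within this known family satisfies*
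$$\mathbb E[\tau]\ge c\Big(\sum_a\frac1{\Lambda_a^2}+\max_a\frac1{p\Lambda_a^2}\Big)\log\frac1\delta, \tag{14}$$
$$\mathbb E[N_{\rm run}]+p\,\mathbb E[\tau]\ge c\sum_a\frac1{\Lambda_a^2}\log\frac1\delta. \tag{15}$$

*Proof:* The age of $P^{[v]}$ is smooth in $(v,\chi)$ up to $\chi=0$, where it equals $\frac32(\frac14+e^{2v})/(\frac12+e^{2v})$. For small $p_0$, its derivative in $v$ is therefore at least some $c>0$ on $[-2,2]$.

Fix $a$, let $a'$ be a best node among the others, and put $v'=v_{a'}+(v_{a'}-v_a)/2$. Then $|v'|\le2$ and $|v'-v_a|\le C\Lambda_a$. Replacing $v_a$ by $v'$ makes $a^*$ suboptimal.

The $d$-step probability of moving from 0 to 1 is
$$q_d(v)=\frac{p_+}{p_++p_-}\big(1-(1-p_+-p_-)^d\big).$$
For $|v|\le2$ and small $p_0$, we have $p_++p_-<1$ and $q_d\le\min(1-c,Cdp)$. The derivatives in $v$ of $\log p_+$ and $\log(p_++p_-)$ have magnitude at most 1. The function $\psi(t)=1-(1-t)^d$ is increasing and concave with $\psi(0)=0$, so $0\le t\psi'(t)/\psi(t)\le1$. It follows that $|\partial_v\log q_d|\le2$.

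The divergence between Bernoulli laws with means $q,q'$ is at most $(q-q')^2/(q'(1-q'))$. The same argument applies from state 1, so every term in (11) is at most $C\Lambda_a^2\min(1,pd_i)$. Lemma 3 yields
$$\mathbb E\sum_{i\le\tau\text{ sent to }a}\min(1,pd_i)\ge c\Lambda_a^{-2}\log(1/\delta).$$
The sum is at most $N_a$ and at most $p\tau$, which proves (14). It is also at most $pN_a$ plus the number of runs at $a$, since $d_i=1$ after the first update of a run. Summing over $a$ proves (15). ∎

In this family, $\Psi_a=\Theta(1/p)$ and $\mu_a^{\min}=\Theta(1)$. Hence (14) matches (10) up to an absolute constant for all $K$, $p\le p_0$ and gaps. For equal gaps, (1) exceeds the optimum by a factor of order $\min(K,1/p)$.

By (15), a policy with $\mathbb E[N_{\rm run}]=\mathcal O(p\,\mathbb E[\tau])$ needs the full order in (1). The improvement thus requires switching faster than the nodes mix.

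## VIII. Conclusion

In age-optimal BAI with restless nodes, sampling costs add across nodes, while only the largest waiting cost is paid. Interleaved probing achieves this without knowledge of the dynamics, and the lower bounds show that both costs are necessary. We have not optimized the constants, and we do not claim that the gap-independent terms in (4) or the term $S^2\log^2H$ are optimal. Extending the result to random emissions remains open.

## Appendix A: Proof of Lemma 1

Drop the index $a$. Let $F$ be any function on $\mathcal S^2$ with stationary mean zero under $P$, with Poisson solution $u$ and parameters $\sigma^2,b$. Put $\bar F(x)=\sum_yP(x,y)F(x,y)$, so that $(I-P)u=\bar F$. Define
$$u_1=w(2I+P)^{-1}Pu,\qquad u_0=\bar F+Pu_1 .$$
The matrix
$$G=I-\tfrac12P-\tfrac{1-w}2P^2=\tfrac12(I-P)(2I+P)+\tfrac w2P^2$$
is invertible because $\|I-G\|<1$. By (5), $GR=\frac w2P$. Therefore
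$$Gu_1=\tfrac w2P(\bar F+Pu_1)=GRu_0,$$
so $u_1=Ru_0$. Thus $(u_0,u_1)$ solves the Poisson equation of the probe chain on its two layers.

Next use
$$(2I+P)^{-1}P=\tfrac13I-\tfrac23(2I+P)^{-1}(I-P),\qquad\|(2I+P)^{-1}\|\le1 .$$
These give $\|u_1-\frac w3u\|\le\frac23\|F\|$. Since $u_0-\frac w3u=(1-\frac w3)\bar F+P(u_1-\frac w3u)$, we also have $\|u_0-\frac w3u\|\le\frac53\|F\|$. Hence
$$\tilde b\le\tfrac w3b+\tfrac{10}3\|F\|. \tag{16}$$
Apply the first identity in (2) to both chains, with $(x,y)\sim\mu\otimes P$:
$$\tilde\sigma^2=\tfrac12\mathbb E\big[F^2+2Fu_1(y)\big]\le\tfrac w6\sigma^2+\tfrac76\|F\|^2 .$$
Taking $F=D_a$ proves the first two claims.

For the hitting time of $(s,0)$, take $F(x,y)=\mathbf 1\{x=s\}/\mu(s)-1$. For $(s,1)$, take $F(x,y)=\mathbf 1\{y=s\}/\mu(s)-1$. Their Poisson solutions under $P$ are $-\mathbf 1\{x\ne s\}\mathbb E_xT_s$ and $-\mathbb E_xT_s$. In both cases $b\le\Psi$ and $\|F\|\le1/\mu(s)$.

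Let $J$ count the moves from layer 0 to layer 1 until the target is hit. The indicator in $F$ equals one at most once during this time. The second identity in (2) and (16) give
$$\mathbb E[J]\le\frac1{\mu(s)}+\tilde b\le\frac w3\Psi+\frac{13}{3\mu(s)} .$$
The hitting time is at most $2J+1$, which proves the last claim. ∎

## Appendix B: Proof of Proposition 1

*The good event.* Fix a node. Its first $k$ transitions have at most $(k+1)^{2S^2}\le(2n)^{2S^2}$ possible count arrays. For a given array, put
$$\mathcal D=\sum_{z:\hat\pi(z)>0}\hat\pi(z)\,\mathrm{KL}\big(\hat W(z,\cdot)\,\|\,W(z,\cdot)\big).$$
A path with these counts has probability $e^{-k\mathcal D}$ times its probability under $\hat W$ with the same initial law. Hence the array has probability at most $e^{-k\mathcal D}$. Since $h^2(\hat\pi,W)\le\mathcal D$, a union bound shows that
$$h^2(\hat\pi,W)\le\eta \tag{17}$$
fails with probability at most $\alpha/K$.

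The number of probes is binomial with mean $nw_a/2$. If $nw_a\ge16L$, the Chernoff bound shows that it is below $m$ with probability at most $e^{-nw_a/16}\le\alpha/K$.

Let the good event require (17) for all nodes with $w_a>0$, and at least $m$ probes for all nodes with $nw_a\ge16L$. It has probability at least $1-2\alpha$.

*Part 1.* Put $\pi^\circ=\nu\otimes W$ and $t=\max_z\nu(z)/\hat\pi(z)$. By (17), $h^2(\pi^\circ,\hat W)\le t\eta$. Let $\pi_0$ be any stationary pair law of $\hat W$, so that $h(\pi_0,\hat W)=0$.

If $t\ge2$, convexity places $(2/t)\pi^\circ+(1-2/t)\pi_0$ in $\mathcal C$. Its marginal is at least $2\hat\pi(z)$ at some $z$, which contradicts certification. Thus $t<2$ and $\pi^\circ\in\mathcal C$. Both claims follow.

*Part 2.* The hypothesis implies $nw_a\ge16L$. Since $\eta\le4L/(nw_a)$, Lemma 1 gives
$$\kappa:=\tilde\Psi\eta\le\frac{40}{C_0}=10^{-4},\qquad \tilde\sigma^2\eta\le\frac{12\lambda^2}{C_0},\qquad\Big(\frac32+\tilde b\Big)\eta\le\frac{28\lambda}{C_0}. \tag{18}$$

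The marginals of $\hat\pi$ differ by at most $1/k\le\eta$ in total variation. With $\hat\rho=\max_z\hat\pi(z)/\nu(z)$, inequality (7) yields
$$\max_z|\hat\pi(z)/\nu(z)-1|\le2\kappa+2\sqrt{2\hat\rho\kappa}\le0.029\hat\rho .$$
The left side is at least $\hat\rho-1$. Hence $\hat\rho\le1/0.971$, and the left side is at most $0.03$.

Now take $\pi\in\mathcal C$ and $\rho=\max_z\pi(z)/\nu(z)$. The Euclidean triangle inequality and (17) give
$$h(\pi,W)\le h(\pi,\hat W)+\Big(\max_z\frac{\pi(z)}{\hat\pi(z)}\Big)^{1/2}h(\hat\pi,W)\le\sqrt{2\eta}+\sqrt{\rho\eta/0.97}\le\sqrt{6\rho\eta}.$$
Since $\pi$ is balanced, (7) gives
$$\max_z|\pi(z)/\nu(z)-1|\le6\rho\kappa+2\rho\sqrt{12\kappa}\le0.07\rho .$$
As before, this deviation is at most $0.08$. The node is therefore certified.

Finally, (6) and (18) give
$$|\pi[D_a]|\le7\big(\tfrac32+\tilde b\big)\eta+6\tilde\sigma\sqrt\eta\le\lambda/3,$$
while $\pi[f]\ge0.92\,\bar Y_a/2\ge\bar Y_a/3$. The claim follows from $\gamma(\pi)-\gamma_a=\pi[D_a]/\pi[f]$. ∎

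## Appendix C: Proof of Theorem 1

*Correctness.* By Proposition 1(1), a wrong output requires the good event of a verification round to fail. This has probability at most $\sum_{r\ge1}2\delta2^{-r-3}\le\delta$.

*Sufficiently long epochs.* Let $C_1$ be a large absolute constant, and let $r_0$ be the least $r\ge1$ such that
$$2^r\ge C_1HS^2r,\qquad r2^r\ge C_1H\log(1/\delta).$$
Both inequalities persist for $r\ge r_0$. Since $H\ge KS$,
$$r_02^{r_0}\le CH\big(\log(1/\delta)+S^2\log^2H\big). \tag{19}$$

Fix $r\ge r_0$, so that $2^r\ge H\ge K$. In calibration and allocation rounds, $L\le CS^2r$. In verification, $L\le\log(1/\delta)+CS^2r$. For large $C_1$, every round of the epoch therefore has length at least $2^{17}C_0HL$. Proposition 1(2) then applies whenever
$$A_a(\lambda)/w_a+B_a(\lambda)\le2^{17}H. \tag{20}$$
Conditionally on reaching this epoch, all its good events hold with probability at least $1-4r/(32r)-2^{-r-2}\ge3/4$. We show that the algorithm then stops.

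*Calibration.* If $j$ nodes remain, more than half have $1/\mu_a^{\min}\le2H/j$. They satisfy (20) with $\lambda=\infty$ and $w_a=1/j$, so they are certified. Since $2^r\ge K$, all nodes are certified within $r$ rounds. The stored $\hat Y_a$ and $\hat\mu_a^{\min}$ are within a factor 2 of their true values.

*Allocation.* Put $\epsilon_{a,i}=\max(\Delta_a,2^{-i})$. We prove by induction that after round $i$,
$$\tfrac12\le e_a/\epsilon_{a,i}\le2. \tag{21}$$
For $i=0$, this follows from $\Delta_a\le3/2$.

Before round $i\ge1$, the induction hypothesis gives $\frac12\le e_a/\epsilon_{a,i}\le4$. Put $\lambda_a=\bar Y_a\epsilon_{a,i}\ge\Lambda_a$. Then
$$A_a(\lambda_a)/64\le\hat A_a\le16A_a(\lambda_a),\qquad w_a\ge A_a(\lambda_a)/(1024H).$$
Thus $A_a(\lambda_a/8)/w_a\le2^{16}H$ and $B_a(\lambda_a/8)\le64H$. By (20), every node is certified and its interval lies within $\epsilon_{a,i}/8$ of $\gamma_a$.

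Fix $a$, and write $\gamma_-=\min_{a'\ne a}\gamma_{a'}$. Every $a'\ne a$ satisfies $\Delta_{a'}\le\gamma_{a'}-\gamma_-+\Delta_a$. For $a'=a^*$, this holds because $\Delta_{a^*}$ is the smallest gap. Otherwise it holds because $\gamma_--\gamma_{a^*}\le\Delta_a$. Consequently,
$$|\hat\gamma_{a'}-\gamma_{a'}|\le(\gamma_{a'}-\gamma_-+\epsilon_{a,i})/8 .$$
It follows that $\min_{a'\ne a}\hat\gamma_{a'}$ is within $\epsilon_{a,i}/8$ of $\gamma_-$. The new $e_a$ is therefore within $\epsilon_{a,i}/4$ of $\epsilon_{a,i}$, which proves (21).

*Verification.* We have $2^r\ge H\ge1/\Lambda_a\ge1/\Delta_a$, so $\epsilon_{a,r}=\Delta_a$. By (21), the same calculation shows that all nodes are certified, with intervals within $\Delta_a/8$ of $\gamma_a$. Since $\Delta_{a^*}\le\Delta_a$ for all $a$, the stopping condition holds.

*Expectation.* Epoch $r$ uses at most $6r2^r$ updates. Hence
$$\mathbb E[\tau]\le\sum_{r<r_0}6r2^r+\sum_{j\ge0}4^{-j}\,6(r_0+j)2^{r_0+j}\le Cr_02^{r_0}.$$
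With (19), this proves (9) and almost sure termination. Bound (10) follows from (3), $\Psi_a\ge1$ and $\Lambda_a\le3/2$. ∎

## Appendix D: Proof of Lemma 4

Constants here depend only on $S$ and $\ell$. We use three classical results on $S\times S$ matrices.

- *Dmitriev–Dynkin [18].* Every eigenvalue $\lambda$ of a stochastic matrix satisfies $|\mathrm{Im}\,\lambda|\le\cot(\pi/S)(1-\mathrm{Re}\,\lambda)$.
- *Matrix-forest theorem [19, Prop. 3].* For stochastic $P$, the entries of $\mathrm{adj}(tI+I-P)$ are polynomials in $t$ with nonnegative coefficients.
- *Kreiss matrix theorem [20].* If a complex matrix $G$ satisfies $\|(\zeta I-G)^{-1}\|_2\le\Gamma/(|\zeta|-1)$ for all $|\zeta|>1$, then $\|G^d\|_2\le eS\Gamma$ for all $d$.

*Step 1: A resolvent bound.* Every eigenvalue $\lambda$ of $P$ has $|\lambda-\ell|\le1-\ell$, because $\|P-\ell I\|=1-\ell$. Squaring gives $1-|\lambda|^2\ge2\ell(1-\mathrm{Re}\,\lambda)$. With the Dmitriev–Dynkin inequality, this yields
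$$|1-\lambda|\le J(1-|\lambda|),\qquad J=(S+1)/\ell .$$
For $|\zeta|>1$, put $t=|\zeta-1|$. Since $|\zeta-\lambda|\ge1-|\lambda|$,
$$t+|1-\lambda|\le|\zeta-\lambda|+2|1-\lambda|\le(1+2J)|\zeta-\lambda| .$$
Multiplying over the eigenvalues gives $\det(tI+I-P)\le\Gamma|\det(\zeta I-P)|$, where $\Gamma=(1+2J)^S$.

By the matrix-forest theorem, $\mathrm{adj}(\zeta I-P)$ is dominated entrywise in modulus by $\mathrm{adj}(tI+I-P)$. The latter has row sums $\det(tI+I-P)/t$. Therefore
$$\|(\zeta I-P)^{-1}\|\le\Gamma/|\zeta-1| .$$

*Step 2: Complex perturbations.* We have
$$\zeta I-P_z=\big[I-zE_s(P-I)(\zeta I-P)^{-1}\big](\zeta I-P).$$
The matrix $(P-I)(\zeta I-P)^{-1}=(\zeta-1)(\zeta I-P)^{-1}-I$ has norm at most $\Gamma+1$. For complex $|z|\le z_0:=1/(2\Gamma+2)$, a Neumann series gives
$$\|(\zeta I-P_z)^{-1}\|\le2\Gamma/(|\zeta|-1).$$
The Kreiss theorem and equivalence of norms now give $\|P_z^d\|\le C$ for all $d$.

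For real $|z|\le\ell/2$, the matrix $P_z$ is stochastic and has the same support as $P$. Note that $z_0\le\ell/2$. Set $\varepsilon_0=z_0/16$, and assume $\varepsilon\ne0$.

*Step 3: One transition probability.* Fix $x,y,d$, and let $g(z)=P_z^d(x,y)$ and $g_0=g(0)$. If $g_0=0$, this entry vanishes for all the real $z$ considered and contributes nothing. Assume $g_0>0$.

Cauchy's estimates give $|g(z)-g_0-g'(0)z|\le C|z|^2$ for $|z|\le z_0/2$. As in Glaeser's inequality, nonnegativity at $z=\pm z_0\sqrt{g_0}/2$ implies $|g'(0)|\le C\sqrt{g_0}$. Hence, for some $C_2\ge1$,
$$|g(z)-g_0|\le C_2\big(|z|\sqrt{g_0}+|z|^2\big),\qquad|z|\le z_0/2. \tag{22}$$
Let $\phi(s,t)=s\log(s/t)-s+t$. The divergence in the lemma is the sum over $y$ of $\phi(g_0,g(v\varepsilon))$. It suffices to bound the integral of each term by $C\varepsilon^2$.

Suppose first that $\sqrt{g_0}\ge12C_2|\varepsilon|$. Then (22) gives $|g(v\varepsilon)-g_0|\le6C_2|\varepsilon|\sqrt{g_0}\le g_0/2$. The required bound follows from $\phi(s,t)\le(s-t)^2/t$.

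Otherwise, (22) gives $|g(z)|\le C_3\varepsilon^2$ for $|z|\le8|\varepsilon|$. The polynomial $q(z)=g(8\varepsilon z)/(C_3\varepsilon^2)$ is then bounded by 1 on the unit disc. We claim that
$$\int_1^2\log\frac1{q(v/8)}\,dv\le C\log\frac1{q(0)}. \tag{23}$$

To prove this, factor $q$ into the Blaschke factors $(z-z_j)/(1-\bar z_jz)$ of its zeros in the open disc and a function with no zeros there. That function is bounded by 1 by the maximum principle. Both sides of (23) are additive over the moduli of these factors.

For a factor with no zero in $|z|<1/2$, minus its log modulus is nonnegative and harmonic there. Since $v/8\le1/4$, Harnack's inequality gives (23) with constant 3. For a factor with $|z_j|<1/2$, the left side is at most $\int_1^2\log(2/|v/8-z_j|)\,dv$, which is bounded by an absolute constant. The logarithm on the right is $\log(1/|z_j|)\ge\log2$. This proves (23).

Finally, $\phi$ is homogeneous of degree one, and $\phi(s,t)\le s\log(1/t)+1$ on $(0,1]^2$. Thus
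$$\int_1^2\phi(g_0,g(v\varepsilon))\,dv\le C_3\varepsilon^2\Big(Cq(0)\log\frac1{q(0)}+1\Big)\le C\varepsilon^2 .\qquad∎$$

## Appendix E: Proof of Theorem 2

Drop the index $a$ from the parameters of the node being changed.

*Part 1.* We may assume $\mathbb E[\tau]<\infty$. Let $M$ be as in Definition 1, and put $V(x)=\sum_yP(x,y)M(x,y)^2$. Define
$$P'(x,y)=P(x,y)\big(1+tM(x,y)\big),\qquad|t|=2\Lambda/\sigma^2,$$
with $t>0$ if $a=a^*$ and $t<0$ otherwise. The hypothesis gives $|t|\,\|M\|\le1/2$. Thus $P'$ is stochastic and irreducible.

Let $\mu'$ be its stationary law, $\pi'=\mu'\otimes P'$, and $\rho=\max_x\mu'(x)/\mu(x)$. Then $h^2(\pi',P)\le\rho t^2\sigma^2$, while $\Psi t^2\sigma^2\le4\cdot10^{-4}$. By (7), $\max_x|\mu'(x)/\mu(x)-1|$ is at most $0.06\rho$, and hence at most $0.1$. Since
$$\pi'[D]=\pi'[M]=t\sum_x\mu'(x)V(x),$$
the age moves in the direction of $t$ by at least $0.9|t|\sigma^2/(1.1\bar Y)>\Delta$. This makes $a^*$ suboptimal.

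For $|s|\le1/2$, we have $-\log(1+s)\le-s+s^2$. Hence $\mathrm{KL}(P(x,\cdot)\|P'(x,\cdot))\le t^2V(x)$.

Let $\tau'$ be the first time after $\tau$ at which the node is in its initial state. Then $\mathbb E[\tau']\le\mathbb E[\tau]+\Psi$. Optional stopping with the Poisson solution for $V-\sigma^2$ gives $\mathbb E\sum_{i<\tau'}V(X_{a,i})=\sigma^2\mathbb E[\tau']$. By (12),
$$\frac12\log\frac1\delta\le\frac{4\Lambda^2}{\sigma^2}\big(\mathbb E[\tau]+\Psi\big).$$
The claim follows from $\Psi\le10^{-4}\sigma^2/\Lambda^2$.

*Part 2.* Constants now depend on $S,f,\ell$. Let $\underline f=\min f\in(0,1)$. One of the two states at which $f$ is extremal, say $s$, has
$$\big|\tfrac32f(s)-\gamma_a\big|\ge\tfrac34(1-\underline f).$$
Take $P_z$ from Lemma 4, with real $|z|\le\ell/2$, and put $t=-z\mu(s)/(1+z)$. The measure
$$\mu(x)P(x,y)+t\,\mathbf 1\{x=y=s\}$$
has equal marginals and transition matrix $P_z$. It is therefore proportional to the stationary pair law of $P_z$. The age changes by
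$$\frac{t f(s)\big(\frac32f(s)-\gamma_a\big)}{\bar Y+tf(s)} .$$
The denominator lies in $(0,2]$. For the appropriate sign of $z$, the age decreases by at least $c_1|z|$, where $c_1=\ell\underline f(1-\underline f)/4$.

Suppose that $2\Delta/c_1\le\varepsilon_0$. Choose $\varepsilon$ of that sign with $|\varepsilon|=2\Delta/c_1$. Every $P_{v\varepsilon}$ with $v\in[1,2]$ makes $a^*$ suboptimal. Integrating (11) over $v$ and applying Lemma 4 gives
$$\tfrac12\log(1/\delta)\le C\varepsilon^2\,\mathbb E[N_a].$$
This proves the claim, because $\Delta\le\Lambda/\underline f$.

In the remaining case, $\Lambda$ is bounded below by a constant. By Jensen's inequality and regularity,
$$\gamma_{a^*}\ge\tfrac12\bar Y_{a^*}+\underline f\ge\tfrac32\underline f+\tfrac\ell2(1-\underline f).$$
The age of a node with i.i.d. states tends to $\frac32\underline f$ as its law concentrates on the minimizer of $f$. Hence some law with full support, depending only on $S,f,\ell$, gives an age below $\gamma_{a^*}$. Let every row of $P'$ equal this law. Each term of (11) is then bounded by a constant, so
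$$\mathbb E[N_a]\ge c\log(1/\delta)\ge c'\Lambda^{-2}\log(1/\delta).\qquad∎$$
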